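# Optimism Cannot Learn Features: Tight Regret of OFU for Non-linear Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimism in the face of uncertainty (OFU) is the standard way to explore with neural networks, and its guarantees for wide networks are proved by linearizing the network. We show that this limitation belongs to optimism itself. For contextual bandits with $K$ actions and a default option of known reward, we determine the best worst-case regret of OFU on every class of wide networks, up to logarithmic factors. The lower bound covers all algorithms that are optimistic with constant probability. It also covers all deterministic or log-concave indices computed from the collected data, whether or not they are valid confidence bounds. The upper bound is attained by solving the regularized problem of ROFU with all labels set to zero.

Our main theorem states that if an OFU algorithm has regret $R$ in $T$ rounds, then the whole network class lies within $\tilde O(R/T)$ of a linear space of dimension $\tilde O(R^2/T)$. Consequently, a linear bandit algorithm with fixed features has regret $\tilde O(\sqrt K R)$. On two-layer ReLU networks in dimension $d$, the best regret of OFU is $\tilde\Theta(T^{(d+1)/(d+2)})$, whereas the exponent $3/4$ is attainable without optimism.

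## 1 Introduction

In a contextual bandit, an agent repeatedly chooses among actions and observes only the reward of its choice. OFU handles the resulting exploration problem by overestimating each reward and acting on the overestimates. It is nearly optimal for linear and kernel models [2, 3, 4].

Neural networks are attractive because they learn their features, and can therefore represent families of functions that no small set of fixed features can [9]. However, the guarantees for NeuralUCB [5], Neural Thompson sampling [6] and related methods [7] hold in the neural tangent kernel (NTK) regime, where the features barely move. The theory of eluder dimension [8] applies more widely. It gives only an upper bound, which also involves the covering number of the class.

Zhou et al. [1] proposed *regularized OFU* (ROFU) to take optimism beyond this regime. ROFU pushes the prediction for one action upward against a penalty on the training loss, and converts the increase into a bonus. The construction makes sense for any network, but its regret was again bounded only for tabular, linear, kernel and NTK models. This leaves a basic question: **can an OFU algorithm, with any training procedure and any bonus, obtain a guarantee for wide networks that fixed features cannot?**

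We answer this question in the negative. Our contributions are as follows.

- We identify a quantity $G_T$ that equals the best regret of OFU up to logarithmic factors, for every class of wide networks (Theorems 1 and 2). An optimal algorithm uses the regularized problem of ROFU and never fits a network to the rewards. Its bound contains no covering number.
- We prove that any regret achieved by OFU is also achieved, up to a factor $\tilde O(\sqrt K)$, by a linear model chosen before any data are seen (Theorem 3 and Corollary 1). At an arbitrary width $m$, this holds for all regret bounds sufficiently below $\sqrt{mT}$. A weaker form holds for each i.i.d. input distribution separately (Theorem 4).
- We compute the exponent for ReLU networks (Theorem 5). For OFU they are as hard as arbitrary Lipschitz functions.

## 2 Preliminary

Let $Z$ be a set of inputs, each encoding a context-action pair. Let $\mathcal F$ be a class of functions $Z\to[-1,1]$, and let $T\ge2$.

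**Definition 1 (Contextual bandit).** An unknown $f^*\in\mathcal F$ and a sequence of contexts $(A_t,b_t)_{t\le T}$ are fixed in advance. Here $A_t\subseteq Z$, $1\le|A_t|\le K$ and $b_t\in[-1,1]$. In round $t$ the agent sees $(A_t,b_t)$. It either *plays* some $z_t\in A_t$ and receives $r_t=f^*(z_t)+\xi_t$, with independent $\xi_t\sim N(0,1)$, or *passes* and receives $r_t=b_t$. The regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max\big\{b_t,\max_{z\in A_t}f^*(z)\big\}-r_t\Big).$$
The *worst-case regret* on $\mathcal F$ is its supremum over $f^*$ and the contexts.

Passing models a default decision, such as showing no advertisement. Remark 2 treats the setting without it.

Let $\mathcal H$ be a family of *units* $h:Z\to[-1,1]$. A unit may be one neuron or an entire deep subnetwork with trainable weights. We assume that the value vectors of $\mathcal H$ on any finite set of inputs form a closed set. The networks of width $m$ are
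$$\mathcal F_m=\Big\{\sum_{j\le m}c_jh_j:\ h_j\in\mathcal H,\ \sum_j|c_j|\le1\Big\},\qquad \mathcal F_\infty=\bigcup_m\mathcal F_m .$$
We call them *wide* if $m\ge T$. The NTK analyses in [1, 5] also take the width polynomial in $T$. Every closed, symmetric, convex class has this form, with $\mathcal H$ equal to the class itself.

**Lemma 1.** On any $n$ inputs, every $f\in\mathcal F_\infty$ agrees with a member of $\mathcal F_n$.

*Proof.* This is Carathéodory's argument. If more than $n$ coefficients are nonzero, the value vectors of their units are linearly dependent. Move the coefficients along the dependency, in a direction that does not increase $\sum_j|c_j|$, until one vanishes. Repeat. ∎

We consider two categories of OFU algorithms. The first is defined by the property that regret proofs use.

**Definition 2 (Optimistic algorithm).** Let $q\in(0,1]$. An algorithm is *$q$-optimistic* for $\mathcal F$ if, for every $f^*\in\mathcal F$, every context sequence and every round with $\max_{z\in A_t}f^*(z)>b_t$, it plays with probability at least $q$.

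Any algorithm that acts on valid upper confidence bounds has $q$ close to one. Frequentist analyses of Thompson sampling establish a constant $q$. The second category is defined by how algorithms are implemented.

**Definition 3 (Index rule).** Let $D$ be the list of played inputs and their rewards so far. An *index rule* draws for each $z\in A_t$ a fresh index from a log-concave law $Q(z,D)$ on $\mathbb R$. It passes if no index exceeds $b_t$, and otherwise plays an input with the largest index. The map $Q$ is arbitrary, and may depend on $T$ and on an initial random seed.

Point masses and Gaussians are log-concave. Thus ROFU, run on the played rounds with any loss, regularizer, transformation $g$ and seeded optimizer, is an index rule. So are NeuralUCB and Neural Thompson sampling with tuned constants or diagonal approximations. No validity of the indices is assumed.

Both categories are governed by the same quantity. For a list $S$ of inputs, counted with multiplicity, define
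$$\omega(z;S)=\sup\Big\{f(z):f\in\mathcal F,\ \sum_{y\in S}f(y)^2\le1\Big\},\qquad G_T(\mathcal F)=\sup_{z_1,\dots,z_T}\sum_{t\le T}\omega(z_t;z_1,\dots,z_{t-1}). \tag{1}$$
For $\mathcal F=\mathcal F_m$ we have $0\le\omega\le1$, and deleting points from $S$ cannot decrease $\omega$. Hence $G_T$ is nondecreasing and subadditive in $T$. Below, $C$ denotes an absolute constant that may change between occurrences.

## 3 Method

We first give an OFU algorithm that will turn out to be optimal. Let $\mathcal F=\mathcal F_m$ with $m\ge T$. Given a dataset $D=\{(z_s,r_s)\}$ with $|D|<T$, an input $z$ and a weight $\eta>0$, compute
$$\hat f\in\arg\max_{f\in\mathcal F}\ f(z)-\eta\sum_{s\in D}f(z_s)^2, \tag{2}$$
$$U(z)=\sum_{s\in D}w_sr_s+\beta\eta,\qquad w_s=2\eta\hat f(z_s). \tag{3}$$
Here $L=\lceil\log_2T\rceil$ and $\beta=1+2\sqrt{\log(2KLT^2)}$. Eq. (2) is the regularized problem of ROFU with every label replaced by zero. We call $\hat f(z)$ the *response*. The rewards enter only through the weighted sum in Eq. (3).

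Algorithm 1 places these estimates in the layered scheme of Auer [2]. All ties are broken by fixed rules.

> **Algorithm 1: Label-free ROFU**
>
> Start with empty datasets $D_1,\dots,D_L$. In round $t$, set $B=A_t$ and, for $\ell=1,\dots,L$:
>
> 1. Solve Eq. (2) for each $z\in B$, with $D=D_\ell$ and $\eta=\eta_\ell=2^{-\ell}$.
> 2. If some $z\in B$ has response above $\eta_\ell$, play it, add the observation to $D_\ell$ only, and end the round.
> 3. Otherwise compute Eq. (3). Keep in $B$ those $z$ with $U(z)>b_t$ and $U(z)\ge\max_{B}U-2\beta\eta_\ell$.
> 4. If $B$ is empty, pass and end the round.
>
> If the round has not ended, play any $z\in B$ and discard the observation.

The next lemma shows that a small response certifies an accurate estimate, while a large response certifies real uncertainty. It is a penalized form of Donoho's duality for linear functionals [12].

**Lemma 2.** Let $v=\hat f(z)$. For every $f\in\mathcal F$,
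$$\Big|f(z)-\sum_sw_sf(z_s)\Big|\le v,\qquad\text{and}\qquad\sum_sw_s^2\le2\eta v .$$
Moreover, if $v>\eta$, then $\omega(z;(z_s)_{s\in D})\ge\eta$.

*Proof.* By Lemma 1, the value vectors of $\mathcal F$ on these at most $T$ inputs form a symmetric convex set. Put $u=\sum_s\hat f(z_s)^2$. First-order optimality in Eq. (2) gives
$$f(z)-\sum_sw_sf(z_s)\le v-2\eta u\qquad\text{for all }f\in\mathcal F.$$
Applying this to $\pm f$ proves the first claim. Taking $f=0$ gives $2\eta u\le v$, so $\sum_sw_s^2=4\eta^2u\le2\eta v$. If $v>\eta$, then $(\eta/v)\hat f\in\mathcal F$ has value $\eta$ at $z$, and its sum of squares on the data is $\eta^2u/v^2\le\eta/(2v)\le1$. ∎

**Remark 1.** ROFU takes the square root of its response as the bonus. In Lemma 2, the square root controls the noise of the estimate, and the response itself controls its bias.

### 3.1 Regret analysis

Table 1 summarizes the results. In the last column, the bounds with exponent $(d+1)/(d+2)$ hide constants depending on $d$.

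| Algorithm | Any wide class | Two-layer ReLU in $\mathbb R^d$ |
|---|---|---|
| Every $q$-optimistic algorithm | $\ge q^2G_T/4$ | $\Omega(q^2T^{(d+1)/(d+2)})$ |
| Every index rule | $\ge G_T/(512\log2T)$ | $\tilde\Omega(T^{(d+1)/(d+2)})$ |
| Algorithm 1 (optimistic) | $\tilde O(G_T+1)$ | $\tilde O(T^{(d+1)/(d+2)})$ |
| Algorithm 2 (fixed features) | $\tilde O(\sqrt K\,G_T)$ | $\tilde O(\sqrt K\,T^{(d+1)/(d+2)})$ |
| Without optimism [10] | | $\tilde O(\sqrt K\,d^{1/4}T^{3/4})$ |

*Table 1: Worst-case regret.*

**The optimal regret of OFU.**

**Theorem 1.** Let $m\ge T$. Algorithm 1 is $(1-1/T)$-optimistic for $\mathcal F_m$, and
$$R_T\le8\beta L\,G_T(\mathcal F_m)+4\beta+2 .$$
For $K=1$ it is also a deterministic index rule.

The proof is in Appendix A. The sum-of-widths bound of [8] gives $G_T=O(1+\sqrt{d_ET})$, where $d_E$ is the eluder dimension at scale $1/T$. In our setting, Theorem 1 therefore improves the usual bound $\tilde O(\sqrt{d_ET\log N})$, with $N$ a covering number, to $\tilde O(1+\sqrt{d_ET})$.

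**Theorem 2.** For every $m\ge1$, the worst-case regret on $\mathcal F_m$ is at least

- (a) $q^2G_T(\mathcal F_m)/4$ for every $q$-optimistic algorithm;
- (b) $G_T(\mathcal F_m)/(512\log 2T)$ for every index rule.

*Proof of (a).* Fix inputs $z_1,\dots,z_T$ and functions $f_t\in\mathcal F_m$ with $\sum_{s<t}f_t(z_s)^2\le1$ and $v_t:=f_t(z_t)\ge0$. Offer $A_t=\{z_t\}$ and $b_t=qv_t/2$.

Suppose $v_t>0$. Under $f^*=qf_t$, the algorithm plays in round $t$ with probability at least $q$. The laws of the first $t-1$ rounds under $qf_t$ and under $0$ have KL divergence at most $\frac12\sum_{s<t}q^2f_t(z_s)^2\le q^2/2$. By Pinsker's inequality, their total variation distance is at most $q/2$.

Hence under $f^*=0$ the algorithm plays in round $t$ with probability at least $q/2$, and loses $b_t$ when it does. Its regret under $f^*=0$ is at least $\frac{q^2}4\sum_tv_t$. Take the supremum over the inputs and the functions. ∎

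Part (b) is proved in Appendix B. The idea is that an index rule learns nothing when it passes. If it underestimates an input once, it keeps doing so when that input is repeated. Low regret therefore forces it to behave optimistically.

**Remark 2.** Without the option to pass, the same argument limits what an optimistic *analysis* can prove. Suppose an algorithm reports, before playing, a number $U_t$ that is at least $\max_{A_t}f^*$ with probability $q$, for every instance and round. Under $f^*=0$, the inputs above give $\mathbb E\sum_t(U_t-f^*(z_t))_+\ge\frac{q^2}2\sum_tv_t$. This total overestimate is the quantity that standard OFU proofs bound.

**Equivalence to a linear model.**

The main theorem says that $G_T$ can be small only if the network class is nearly linear.

**Theorem 3.** Let $G=G_T(\mathcal F_m)$, and suppose that $m\ge T$ or $G\le\frac12\sqrt{mT}$. There is a feature map $\phi:Z\to[-2,2]^p$ with $p\le4G^2/T$ such that every $f\in\mathcal F_\infty$ has a vector $\theta\in[-2,2]^p$ with
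$$\sup_{z\in Z}|f(z)-\langle\theta,\phi(z)\rangle|\le2G/T .$$

*Proof.* Put $\varepsilon=2G/T$. If $G=0$, all functions vanish. If $\varepsilon\ge1$, the zero function is a good enough approximation. In both cases take $p=0$. Otherwise, either hypothesis gives $n:=\lceil T\varepsilon^2\rceil\le m$.

*Step 1: few inputs determine every network.* Call $y_1,\dots,y_j$ a *chain* if, for each $i\le j$, some $f_i\in\mathcal F_\infty$ vanishes on $y_1,\dots,y_{i-1}$ and has $f_i(y_i)>\varepsilon$.

Suppose a chain of length $n$ exists. By Lemma 1 and scaling, we may take $f_i\in\mathcal F_m$ with $f_i(y_i)=\varepsilon$. List the $y_i$ in order, repeating each $\lfloor\varepsilon^{-2}\rfloor+1$ times. This list has at least $T$ entries. At each copy of $y_i$, the sum of $f_i^2$ over earlier entries is at most $1$. Thus $G\ge T\varepsilon=2G$, a contradiction.

Let $y_1,\dots,y_p$ be a longest chain. Then $p\le n-1\le4G^2/T$. Write $f(\mathbf y)=(f(y_1),\dots,f(y_p))$. Since the chain cannot be extended,
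$$f\in\mathcal F_\infty,\ f(\mathbf y)=0\quad\Longrightarrow\quad f(z)\le\varepsilon\ \text{ for all }z. \tag{4}$$
If $p=0$, symmetry finishes the proof, so assume $p\ge1$.

*Step 2: they determine it linearly.* This step is Smolyak's lemma [13]. The set $M=\{f(\mathbf y):f\in\mathcal F_\infty\}$ is bounded, symmetric and convex. It spans $\mathbb R^p$, because the vectors $f_i(\mathbf y)$ form a triangular matrix with nonzero diagonal. So $0$ is an interior point of $M$.

For fixed $z$, the function $u\mapsto\sup\{f(z):f\in\mathcal F_\infty,\ f(\mathbf y)=u\}$ is finite and concave on $M$. By Eq. (4), it is at most $\varepsilon$ at $0$. Let $\psi(z)$ be a supergradient at $0$. Then $f(z)\le\varepsilon+\langle\psi(z),f(\mathbf y)\rangle$ for every $f$. Applying this also to $-f$ gives
$$|f(z)-\langle\psi(z),f(\mathbf y)\rangle|\le\varepsilon . \tag{5}$$

*Step 3: normalization.* Choose $u_1,\dots,u_p\in M$ whose absolute determinant is at least half the supremum over such choices. By Cramer's rule, each $f(\mathbf y)$ equals $\sum_j\theta_ju_j$ with $|\theta_j|\le2$. Set $\phi_j(z)=\langle\psi(z),u_j\rangle$. Eq. (5) gives both $|\phi_j|\le1+\varepsilon\le2$ and the claimed approximation. ∎

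**Corollary 1 (OFU never beats fixed features).** Suppose an algorithm has worst-case regret $R$ on $\mathcal F_m$. Put $\bar R=4R/q^2$ if it is $q$-optimistic, and $\bar R=512R\log2T$ if it is an index rule. Assume that $m\ge T$ or $\bar R\le\frac12\sqrt{mT}$.

Then there are at most $4\bar R^2/T$ features, depending only on $\mathcal H$, $m$ and $T$, with which the linear Algorithm 2 has worst-case regret at most
$$C\sqrt K\,\bar R\log T$$
on all of $\mathcal F_\infty$.

We give Algorithm 2 and the proof in Section 3.2. The features need not be those of the NTK, and we make no claim about the cost of constructing them. The proof uses width to obtain convexity. It does not restrict narrow classes such as generalized linear models, which OFU does learn [26].

The phenomenon does not require adversarial inputs.

**Theorem 4.** Let $m\ge T$ and $K=1$. Let the inputs be i.i.d. from a distribution $P$ with finite support of any size. Suppose that a $q$-optimistic algorithm for $\mathcal F_m$ has regret at most $\rho T$ when $f^*=0$ and $b_t=b(z_t)$, for every function $b:Z\to[0,1]$.

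Then some subspace of $L^2(P)$ of dimension at most $16\rho T/q^2$ is within distance $4\sqrt\rho/q$ of every $f\in\mathcal F_\infty$. With these features, Algorithm 2 has regret at most $Cq^{-1}\sqrt\rho\,T\log T$ under $P$, for every $f^*\in\mathcal F_\infty$.

The proof is in Appendix C. This version loses a square root in the average regret, but its regret hypothesis concerns only the zero reward function.

**The curse of dimensionality for ReLU networks.**

Let $Z$ be the unit ball of $\mathbb R^d$. The *ReLU units* are $z\mapsto\frac12(\langle w,z\rangle-c)_+$ with $\|w\|=1$ and $|c|\le1$.

**Theorem 5.** Let $\mathcal H$ be any family of $1$-Lipschitz units that contains the ReLU units, and let $m\ge T$. There are constants $c_d,C_d>0$ such that
$$c_dT^{\frac{d+1}{d+2}}\le G_T(\mathcal F_m)\le C_dT^{\frac{d+1}{d+2}} .$$
Moreover, every $q$-optimistic algorithm has regret at least $\frac14q^2c_dT^{(d+1)/(d+2)}$ on an instance with $f^*=0$, i.i.d. uniform inputs and constant $b_t$.

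The proof is in Appendix D. By Theorems 1 and 2, this is the optimal exponent of OFU for every such class, from two-layer networks to all bounded $1$-Lipschitz functions.

For comparison, exponentiated gradient [25] over a $1/T$-net of the ReLU units has square-loss regret $\tilde O(\sqrt{dT})$. The reduction of [10] turns this into the last row of Table 1. So the curse of dimensionality on two-layer networks comes from the exploration principle.

### 3.2 A linear algorithm that matches OFU

We use a known algorithm: the Vovk–Azoury–Warmuth forecaster combined with inverse gap weighting [10, 11]. Its advantage here is that approximation error is not amplified by the number of features.

> **Algorithm 2: Linear regression with inverse gap weighting**
>
> The inputs are $\phi:Z\to\mathbb R^p$ and $\gamma>0$. In round $t$, with sums taken over earlier played rounds:
>
> 1. For $z\in A_t$, set $\hat y(z)=\phi(z)^\top\big(I+\phi(z)\phi(z)^\top+\sum_s\phi(z_s)\phi(z_s)^\top\big)^{-1}\sum_sr_s\phi(z_s)$. Set $\hat y(\mathrm{pass})=b_t$.
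> 2. Choose $a\in A_t\cup\{\mathrm{pass}\}$ with probability $\pi(a)=1/\big(\nu+2\gamma(\max\hat y-\hat y(a))\big)$, where $\nu>0$ makes the probabilities sum to one.

**Lemma 3.** Fix the contexts, and let $X$ bound $\|\phi\|$ on the offered inputs. For every $\theta\in\mathbb R^p$, Algorithm 2 has $R_T\le(K+1)T/\gamma+\gamma\mathcal E$, where
$$\mathcal E=\sum_t\max_{z\in A_t}\big(f^*(z)-\langle\theta,\phi(z)\rangle\big)^2+\|\theta\|^2+Cp\log T\,\log(1+TX^2/p).$$
The last two terms are zero if $p=0$.

*Proof.* We follow [10]. Fix a round, write $f^*(\mathrm{pass})=b_t$ and $e=\hat y-f^*$, and let $a^*$ be the best option. The definition of $\pi$ and the AM–GM inequality give
$$\sum_a\pi(a)(\max\hat y-\hat y(a))\le\frac{K+1-\nu}{2\gamma},\qquad \sum_a\pi(a)e(a)\le\frac1{2\gamma}+\frac\gamma2\sum_a\pi(a)e(a)^2,$$
$$f^*(a^*)-\max\hat y\le\frac\gamma2\pi(a^*)e(a^*)^2+\frac\nu{2\gamma}.$$
Adding these bounds the regret of the round by $(K+1)/\gamma+\gamma\sum_a\pi(a)e(a)^2$. Note that $e(\mathrm{pass})=0$.

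On the played rounds, the forecaster satisfies the pathwise bound [21, Theorem 11.8]
$$\sum_t(\hat y(z_t)-r_t)^2-\sum_t(\langle\theta,\phi(z_t)\rangle-r_t)^2\le\|\theta\|^2+p\max_tr_t^2\,\log(1+TX^2/p).$$
In expectation, $r_t$ may be replaced by $f^*(z_t)$ on the left. Since $\mathbb E\max_tr_t^2\le C\log T$, the expected sum of $e(z_t)^2$ over played rounds is at most $\mathcal E$. ∎

*Proof of Corollary 1.* Theorem 2 gives $G\le\bar R$, so Theorem 3 applies. Its features have $X^2\le4p$, $\|\theta\|^2\le4p$, $p\le4\bar R^2/T$ and error at most $2\bar R/T$. Hence $\mathcal E\le C(\bar R^2/T)\log^2T$. Optimize $\gamma$ in Lemma 3. ∎

## 4 Related work

OFU for general function classes was analyzed through the eluder dimension in [8], and implemented with regression oracles in [16]. The neural algorithms of [1, 5, 6, 7] are analyzed in the NTK regime. Deb et al. [27] observed that the bounds of [5, 6] can be linear in $T$.

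Several failures of optimism are known on particular problems. These include asymptotic suboptimality in linear bandits [18], a hard class for confidence-based contextual algorithms [16], and over-exploration in neural and ridge bandits [14, 17]. The eluder dimension of ReLU units is exponential in $d$ [14, 15]. Our lower bound holds for every network class and both categories of algorithms, and has a matching upper bound for wide classes. Definition 2 resembles a one-sided version of the fairness constraint of Joseph et al. [19], who related that constraint to "knows what it knows" learning.

Li et al. [15] showed that the eluder dimension can be exponentially smaller than generalized rank. The proof of Theorem 3 rules out such a gap from approximate rank for symmetric convex classes. A chain is an eluder sequence, so such a class lies within $\varepsilon$ of a linear space whose dimension is at most its $\varepsilon$-eluder dimension.

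Our tools come from optimal recovery [12, 13] and from the layered analysis of linear bandits [2, 3, 4]. Theorem 2(a) is a sequential relative of the fact that valid confidence intervals over symmetric convex classes cannot adapt to simple functions [20].

Some methods are optimistic only about a value summed or averaged over contexts, such as counterfactual confidence bounds and Feel-Good Thompson sampling [24]. They need not satisfy Definition 2 with constant $q$, or Definition 3, so our lower bounds do not rule them out.

## Conclusion and future work

We determined the regret of OFU on every class of wide networks up to logarithmic factors, and showed that fixed features attain it up to a further factor $\tilde O(\sqrt K)$. The regularized problem behind ROFU is an optimal measure of uncertainty for an optimistic algorithm. A worst-case guarantee that benefits from feature learning requires leaving both categories of OFU, for example through the heavy-tailed exploration of inverse gap weighting.

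It remains open whether the square root in Theorem 4 is necessary, and what replaces $G_T$ when contexts are chosen adaptively. It would also be useful to know whether Corollary 1 extends to optimistic reinforcement learning.

## Appendix A. Analysis of label-free ROFU (Theorem 1)

**Independence.** Give each level its own array of independent noises $(\xi_{\ell,t})_t$, and use $\xi_{\ell,t}$ when round $t$ is added to $D_\ell$. Use one further array for discarded plays. This does not change the law of the interaction.

Whether a round reaches level $\ell$, and its set $B$ on arrival, depend only on $D_1,\dots,D_{\ell-1}$ and the fixed context. Steps 1 and 2 use the inputs in $D_\ell$, but not their rewards. By induction on levels and rounds, the inputs in $D_\ell$, the arriving sets $B$ and all weights at level $\ell$ are functions of the arrays of levels below $\ell$. Conditionally on those arrays, each sum $\sum_sw_s\xi_{\ell,s}$ is a centered Gaussian with variance $\sum_sw_s^2$.

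**Confidence bounds.** In Step 3 every response is at most $\eta_\ell$. By Lemma 2, the estimate $\sum_sw_sr_s$ has bias at most $\eta_\ell$ and conditional variance at most $2\eta_\ell^2$. Its error therefore exceeds $\beta\eta_\ell$ with probability at most $1/(KLT^2)$. A union bound shows that, with probability at least $1-1/T$, all computed values satisfy
$$f^*(z)\le U(z)\le f^*(z)+2\beta\eta_\ell . \tag{6}$$

Assume this event, and let $z^*$ be a best input in $A_t$. If $f^*(z^*)>b_t$, Eq. (6) shows that $z^*$ survives every elimination, so the algorithm plays. This proves optimism. It also shows that passes cause no regret on this event.

**Regret.** An input $z$ that survives level $\ell$ has $f^*(z)>b_t-2\beta\eta_\ell$. If $f^*(z^*)>b_t$, it also has
$$f^*(z)\ge U(z^*)-4\beta\eta_\ell\ge f^*(z^*)-4\beta\eta_\ell .$$
In either case its regret is at most $4\beta\eta_\ell$.

A play added to $D_\ell$ thus has regret at most $8\beta\eta_\ell$. For $\ell\ge2$ this is because it survived level $\ell-1$, and for $\ell=1$ it is because regret is at most $2$. By Lemma 2, each such play has $\omega\ge\eta_\ell$ relative to the earlier inputs of $D_\ell$. Hence $|D_\ell|\eta_\ell\le G_T$, and all these plays cost at most $8\beta LG_T$.

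Discarded plays cost at most $4\beta\eta_LT\le4\beta$. Failure of Eq. (6) contributes at most $2$. This proves the regret bound.

**The case $K=1$.** The level of each play is determined by the list of played inputs. Define the index of $z$ as the minimum of $U(z)$ over the levels preceding its first response above $\eta_\ell$. Use all levels if there is no such response, and use the value $2$ if it occurs at level $1$. The algorithm plays exactly when this index exceeds $b_t$. ∎

## Appendix B. Analysis of index rules (Theorem 2(b))

We use Borell's lemma [22]. If $Q$ is log-concave on $\mathbb R$ and $Q([-\delta,\delta])=a>0$, then for $\kappa\ge1$,
$$Q(|x|>\kappa\delta)\le a\Big(\frac{1-a}a\Big)^{(\kappa+1)/2}.$$
Set $\kappa=2\log2T$. When $a\ge3/4$, the right side is at most $1/(2T)$.

Let $n=\lceil T/2\rceil$. Fix $z_1,\dots,z_n$ and $f_t\in\mathcal F_m$ with $\sum_{s<t}f_t(z_s)^2\le1$ and $v_t=f_t(z_t)\ge0$. Let $V=\sum_tv_t$, which we may assume is positive. Call $t$ *heavy* if $v_t\ge V/(2n)$. The heavy rounds contribute at least $V/2$ to the sum.

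Put $\delta_t=v_t/(4\kappa)$. In the *base instance*, $f^*=0$, $A_t=\{z_t\}$, and $b_t=\pm\delta_t$ with independent uniform signs. Contexts after round $n$ are arbitrary. A lower bound averaged over the signs also holds for some fixed choice of them.

Let $Q_t$ be the law of the index in round $t$, and let $E_t$ be the event $Q_t([-\delta_t,\delta_t])\ge3/4$. Both are independent of the sign of $b_t$.

**Case 1: $\Pr(E_t)\le1/2$ for every heavy $t$.** The rule loses $\delta_t$ if its index exceeds $\delta_t$ and $b_t=\delta_t$. It also loses $\delta_t$ if its index is below $-\delta_t$ and $b_t=-\delta_t$. Conditionally on $E_t^c$, its expected loss is at least $\delta_t/8$. The regret on the base instance is therefore at least
$$\sum_{t\text{ heavy}}\frac{\delta_t}{16}\ge\frac V{128\kappa}.$$

**Case 2: $\Pr(E_t)>1/2$ for some heavy $t$.** Take $f^*=f_t/2$ and keep the first $t-1$ contexts. From round $t$ onward, offer only $z_t$, with default reward $v_t/4=\kappa\delta_t$.

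The first $t-1$ rounds, together with the seed and signs, have KL divergence at most $1/8$ from the base instance. By Pinsker's inequality, $E_t$ still has probability at least $1/4$.

While the rule passes, its dataset does not change, so its index keeps the law $Q_t$. On $E_t$, Borell's lemma and a union bound show that it passes in all remaining rounds with probability at least $1/2$. There are at least $n$ such rounds, and each costs $v_t/4$. The regret is at least $nv_t/32\ge V/64$.

In both cases the worst-case regret is at least $V/(128\kappa)$. Take the supremum over $V$ and use $G_T\le2G_n$. ∎

## Appendix C. Analysis of i.i.d. inputs (Theorem 4)

Norms and inner products are those of $L^2(P)$. Since $K=1$ and $m\ge T$, Lemma 1 shows that the algorithm is also $q$-optimistic for $\mathcal F_\infty$. Define
$$\bar\omega(z)=\sup\{f(z):f\in\mathcal F_\infty,\ T\|f\|^2\le1\},\qquad\alpha=\|\bar\omega\| .$$

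**Low regret makes $\alpha$ small.** Take $b(z)=q\bar\omega(z)/2$. Condition on the input offered in round $t$ being $z$, where $\bar\omega(z)>0$. Choose $f$ with $T\|f\|^2\le1$ and $f(z)>\bar\omega(z)/2$.

Under $qf$, the algorithm plays with probability at least $q$ for each sequence of earlier inputs, and hence on average. The earlier rounds under $qf$ and under $0$ have KL divergence at most $q^2T\|f\|^2/2\le q^2/2$. So under $0$ it plays with probability at least $q/2$. Summing over rounds gives $\rho T\ge\frac{q^2}4T\,\mathbb E\bar\omega$. Since $\bar\omega\le1$, we obtain $\alpha^2\le4\rho/q^2$.

**Small $\alpha$ gives a subspace.** By scaling, every $f\in\mathcal F_\infty$ satisfies $f(z)\le\bar\omega(z)(1+\sqrt T\|f\|)$. Equivalently,
$$\sup_{f\in\mathcal F_\infty}\ \min_{\|w\|\le\sqrt T\bar\omega(z)}\big(f(z)-\langle w,f\rangle\big)\le\bar\omega(z).$$
The minimax theorem and symmetry give $w_z$ with $\|w_z\|\le\sqrt T\bar\omega(z)$ and $|f(z)-\langle w_z,f\rangle|\le\bar\omega(z)$ for all $f\in\mathcal F_\infty$.

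Define $(Wf)(z)=\langle w_z,f\rangle$. Then $\|f-Wf\|\le\alpha$ on $\mathcal F_\infty$, and the squared Hilbert–Schmidt norm of $W$ is $\mathbb E\|w_z\|^2\le T\alpha^2$.

Split the singular value decomposition at $1/2$ to write $W=W_1+W_2$, with $\operatorname{rank}W_1\le4T\alpha^2$ and $\|W_2\|_{\rm op}\le1/2$. Then
$$f=(I-W_2)^{-1}W_1f+(I-W_2)^{-1}(f-Wf).$$
The first term lies in a fixed subspace of dimension $p\le4T\alpha^2$. The second has norm at most $2\alpha$. This proves the approximation claim.

**Regret.** Let $\phi$ be an orthonormal basis of the subspace, and let $\theta$ represent the projection of $f^*$. Then $\|\theta\|^2\le\min\{1,p\}$. The maximum of $\|\phi\|^2$ over the $T$ offered inputs has expectation at most $Tp$. Averaging Lemma 3 over the inputs and using Jensen's inequality gives $\mathbb E\mathcal E\le CT\alpha^2\log^2T$. Optimizing $\gamma$ completes the proof. ∎

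## Appendix D. Analysis of ReLU networks (Theorem 5)

Let $h=T^{-1/(d+2)}$.

**Upper bound.** Partition the ball into $N\le(5/h)^d$ cells of diameter at most $h$. Suppose the cell of $z_t$ contains $j\ge1$ earlier inputs. Any $f$ admissible in Eq. (1) has $|f|\le j^{-1/2}$ at one of them, so $f(z_t)\le h+j^{-1/2}$. Summing within cells and applying Cauchy–Schwarz gives
$$G_T\le N+Th+2\sqrt{NT}\le C_dTh .$$

**Bumps of small norm.** We use the scaling of radial bumps observed in [23], and include its proof. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, radial and supported in the open unit ball, with $\varphi(0)=1$. Fourier inversion in polar coordinates gives
$$\varphi(z)=\mathbb E_w\,g(\langle w,z\rangle),\qquad g(u)=a_d\int_{\mathbb R}|s|^{d-1}\hat\varphi(se_1)\cos(su)\,ds,$$
where $w$ is uniform on the unit sphere and $a_d$ is a constant.

Since $\hat\varphi$ is a Schwartz function, $g$ is smooth and $g,g'$ are bounded. Up to a constant, $g''$ is the Fourier transform of $|s|^{d+1}\hat\varphi(se_1)$. This function and its derivative lie in $L^2$. Thus $(1+|u|)g''\in L^2$, and so $g''\in L^1$.

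Fix a center $y$ and a direction $w$, and let $\Gamma(u)=h\,g((u-\langle w,y\rangle)/h)$. For $u\in[-1,1]$, Taylor's formula gives
$$\Gamma(u)=\Gamma(-1)\frac{(u+1)_++(1-u)_+}2+\Gamma'(-1)(u+1)_++\int_{-1}^1\Gamma''(c)(u-c)_+\,dc .$$
This expresses $\Gamma(\langle w,z\rangle)$ through ReLU units, with total absolute coefficient at most
$$1/c_d:=2\big(\|g\|_\infty+\|g'\|_\infty+\|g''\|_1\big).$$
The bound does not depend on $h$, and $c_d\le1$ because $g(0)=1$.

Averaging over $w$ shows that
$$f_y(z)=c_dh\,\varphi((z-y)/h)$$
is a signed mixture of units of total mass at most one. The convex hull of a compact subset of $\mathbb R^T$ is closed. By Lemma 1, $f_y$ therefore agrees with a member of $\mathcal F_m$ on any $T$ inputs.

**Lower bound.** The ball contains at least $h^{-d}$ points at mutual distance at least $h$. List them, repeating each $\lfloor h^{-2}\rfloor+1$ times, and keep the first $T=h^{-d-2}$ entries. At each copy of $y$, the function $f_y$ has value $c_dh$, and its sum of squares over earlier entries is at most one. Hence $G_T\ge c_dTh=c_dT^{(d+1)/(d+2)}$.

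**Uniform inputs.** Under the uniform distribution on the ball, every center $y$ satisfies $T\,\mathbb Ef_y^2\le Th^{d+2}=1$. Set $b_t=qc_dh/2$, and condition on the input offered in round $t$ being $y$. As in Appendix C, comparison with $qf_y$ shows that under $f^*=0$ the algorithm plays with probability at least $q/2$. Its regret is at least $q^2c_dTh/4$. ∎
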